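# A Note on Error Bounds under the Reformulated McCormick Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The reformulated McCormick condition (*REF-McCormick*) of [7] replaces constant rank by the existence of feasible arcs and still gives the strong second-order optimality condition. We study how far it also gives a local error bound. Suppose that $C^2$ constraints satisfy it at every feasible point near $x^*$. We prove that the error bound can fail at $x^*$ only if the linearized cone has dimension at least three and, for some feasible $z$, the curvature of the arcs starting at $x$ is not $O(\|x-z\|^{-2})$ as $x\to z$. Both lower bounds are sharp. Given $n\ge3$ and a function $\omega$ tending to infinity at zero, we construct one $C^\infty$ equation in $\mathbb R^n$ that satisfies *REF-McCormick* at every feasible point, with curvature at most $\omega(\|x\|)\|x\|^{-2}$ near the origin. No $C^1$ description of its feasible set has an error bound at the origin. For every objective, the origin is a limit of local minimizers, but it is a *KKT* point only if the gradient of the objective vanishes there.

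**Keywords:** Nonlinear programming, constraint qualification, feasible arcs, error bound.

## 1 INTRODUCTION

We study the constraints of the problem

$$\text{Minimize } f(x)\quad\text{s. t.}\quad h_i(x)=0,\ i=1,\dots,m,\qquad g_j(x)\le0,\ j=1,\dots,p, \tag{1.1}$$

whose data are of class $C^2$ on $\mathbb R^n$. Let $\Omega$ be the feasible set and $A(x)$ the set of inequalities active at $x\in\Omega$. The linearized cone and the critical subspace are

$$L(x)=\{d: Dh(x)d=0,\ \nabla g_j(x)^\intercal d\le0,\ j\in A(x)\},\qquad C_0(x)=L(x)\cap(-L(x)).$$

Two conditions based on arcs will be used. An *arc from $x$ with velocity $d$* is a twice differentiable map $\alpha:[0,\delta]\to\mathbb R^n$, $\delta>0$, with $\alpha(0)=x$ and $\alpha'(0)=d$.

- *McCormick SOCQ* [9] holds at $x\in\Omega$ if each nonzero $d\in C_0(x)$ is the velocity of an arc from $x$ along which $h$ and all $g_j$, $j\in A(x)$, vanish.
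- *REF-McCormick* [7] holds at $x\in\Omega$ if each nonzero $d\in L(x)$ is the velocity of an arc from $x$ with the following property for $t>0$. We have $h(\alpha(t))=0$ and, for $j\in A(x)$, the value $g_j(\alpha(t))$ is zero or negative according as $\nabla g_j(x)^\intercal d$ is zero or negative.

The second condition implies the first. In [7], Fazzio, Sánchez and Schuverdt prove that, under *REF-McCormick*, a local minimizer is a Karush-Kuhn-Tucker (*KKT*) point and satisfies the strong second-order optimality condition with every multiplier. They also show that it is strictly weaker than the relaxed constant rank condition (*rCRCQ*) of [10], and that it does not imply the condition *CCP2* of [4]. In their examples satisfying *REF-McCormick*, the feasible set is a half-plane, a ray or a line. These separations therefore disappear when the set is described differently.

One may ask which other consequences of constant rank follow from the arcs alone. A central one is the *local error bound* at $x^*\in\Omega$: for some $C$ and all $x$ near $x^*$,

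$$\operatorname{dist}(x,\Omega)\le C\operatorname{res}(x),\qquad \operatorname{res}(x)=\|h(x)\|+\|\max\{0,g(x)\}\|. \tag{1.2}$$

In [10], this bound is obtained under *rCRCQ*. In [5] it is extended to the constant rank of the subspace component, and in [2] to a constrained version of that condition (*C-CRSC*), through a reduction to the Mangasarian-Fromovitz condition (*MFCQ*). For differentiable convex inequalities, Li [8] shows that it follows from Abadie's condition [1] at all feasible points.

Recently, in [3], a strong form of *C-CRSC* was shown to imply *REF-McCormick*. Under that rank condition, feasible limit points of a second-order augmented Lagrangian method are *KKT* points and satisfy the weak second-order condition.

Here we assume neither rank conditions nor convexity, but we require arcs at all feasible points near $x^*$. Theorem 2.1 shows that (1.2) then holds if $\dim L(x^*)\le2$, or if the curvature of the arcs grows at most like the inverse square of the distance to each nearby feasible point. Theorem 3.2 shows that neither threshold can be relaxed, even for one $C^\infty$ equation with a single degenerate point. The failure in this example is a property of the feasible set, so no change of description repairs it.

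Section 2 contains the lower bounds and Section 3 the construction. Section 4 relates the results to rank conditions and tests the remaining hypotheses. Section 5 gives the conclusions.

## 2 THE LOWER BOUNDS

For a $C^2$ map $c$ and a point $x$ with $c(x)=0$, put

$$\kappa_c(x)=\sup_{d\in\ker Dc(x),\ \|d\|=1}\ \inf\{\|w\|: Dc(x)w+D^2c(x)[d,d]=0\}, \tag{2.1}$$

with the value $0$ if the kernel is trivial.

**Definition 2.1.** *The curvature of the constraints at $x\in\Omega$ is $\kappa(x)=\kappa_c(x)$, where $c=(h,g_{A(x)})$.*

If $c$ vanishes along an arc from $x$ with velocity $d$, then $w=\alpha''(0)$ solves the system in (2.1). So $\kappa(x)$ is finite under *McCormick SOCQ*. It bounds from below the acceleration of the arcs in the worst unit direction of $C_0(x)$.

**Theorem 2.1.** *Suppose that REF-McCormick holds at $x^*\in\Omega$ and that McCormick SOCQ holds at every feasible point of an open neighbourhood $V$ of $x^*$. Assume one of the following:*

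*(a) $\dim L(x^*)\le2$;*

*(b) for each $z\in\Omega\cap V$, the function $\|x-z\|^2\kappa(x)$ is bounded for feasible $x$ near $z$.*

*Then the error bound (1.2) holds at $x^*$. Moreover, if $x^*$ is a limit of local minimizers of (1.1), then it is a KKT point.*

The proof uses two lemmas about a zero set $Z=c^{-1}(0)$ with $c$ of class $C^2$. Call $x\in Z$ *regular* if, near $x$, the set $Z$ is a $C^2$ submanifold whose tangent spaces are the kernels of $Dc$.

Let $\Sigma$ be a relatively open subset of $Z$ consisting of regular points. Its components may have different dimensions. Let $\ell(x,y)$ be the infimum of the lengths of paths in $\Sigma$ from $x$ to $y$. It is finite and continuous on each component.

**Lemma 2.1.** *Let $x\in\Sigma$. Suppose that $\Sigma\cap\bar B(x,R)$ is compact and that $\kappa_c\le1/R$ on this set. If $y\in\Sigma$ and $\ell=\ell(x,y)<R$, then*

$$\ell\le2\|y-x\|,\qquad \operatorname{dist}(y-x,\ker Dc(x))\le\frac{\ell^2}{2R}.$$

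**Proof.** We may assume $y\ne x$. By compactness there is a shortest path $\gamma$ from $x$ to $y$, parametrized by length. The metric is $C^1$ in charts, so the integrated Euler-Lagrange equation shows that $\gamma$ is $C^2$ and that $\gamma''$ is normal to $\Sigma$.

Thus $\gamma''$ is the least-norm solution of the system in (2.1) for $d=\gamma'$, and $\|\gamma''\|\le1/R$. Taylor's formula gives $\|y-x-\ell\gamma'(0)\|\le\ell^2/(2R)\le\ell/2$. Both inequalities follow. $\square$

A *cone with vertex $z$ and unit axis $e$* will mean an open set

$$O=\{z+tv: 0<t<\delta,\ \|v-e\|<\eta\},\qquad \delta>0,\quad 0<\eta\le\tfrac12 .$$

**Lemma 2.2.** *Let $O$ be such a cone and $T$ a subspace of dimension $k$ containing $e$. Suppose that every $x\in\Sigma=Z\cap O$ is regular, with $\dim\ker Dc(x)<k$. Suppose also that each $d\in T$ with $\|d-e\|<\eta$ is the velocity of an arc $\alpha_d$ from $z$ contained in $Z$. Then $k\ge3$, and $\|x-z\|^2\kappa_c(x)$ is unbounded on $\Sigma$.*

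**Proof.** Take $z=0$. Each $\alpha_d(t)$ lies in $\Sigma$ for small $t>0$ and tends to $0\notin\Sigma$.

If $k=1$, then $\Sigma$ is discrete and no such arc exists. Let $k=2$. As $t\to0$, each arc stays in one component of $\Sigma$ and leaves all its compact subsets. This component is therefore homeomorphic to $\mathbb R$, and the arc tends to one of its two ends.

Suppose that $\alpha_d$ and $\alpha_{d'}$ tend to the same end. The intermediate value theorem gives positive $t_i,t_i'\to0$ with $\alpha_d(t_i)=\alpha_{d'}(t_i')$, so $d/\|d\|=d'/\|d'\|$. There are countably many ends and uncountably many unit directions, a contradiction. Hence $k\ge3$.

Now suppose that $\|x\|^2\kappa_c(x)\le K$ on $\Sigma$, with $K>0$. Put $a=1/(4K)$ and $\varepsilon=a/100$, and fix a countable dense subset of $\Sigma$. We have $\alpha_d(t)=td+\frac12t^2\alpha_d''(0)+o(t^2)$. So we can assign to each $d$ a vector $w\in\mathbb Q^n$, a rational $t_0\in(0,\delta)$ and a point $y$ of the countable subset such that

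$$\|\alpha_d(t)-td-t^2w\|\le\varepsilon t^2,\qquad \bar B(\alpha_d(t),at^2)\subset B(te,t\eta)\qquad(0<t\le t_0), \tag{2.2}$$

and $\ell(y,\alpha_d(t_0))<\varepsilon t_0^2$. Points of $B(te,t\eta)$ have norm at least $t/2$. Thus Lemma 2.1 applies at $\alpha_d(t)$ with $R=at^2$.

There are countably many triples $(w,t_0,y)$. By Baire's theorem, the set $E$ of directions assigned to one of them is dense in some open ball of $T$. Fix $d\in E$ in this ball, and take $t\in(0,t_0)$ so small that the ball contains all points of $T$ within $4\varepsilon t$ of $d$.

Since $\dim\ker Dc(\alpha_d(t))<k$, some unit vector $\nu\in T$ is orthogonal to this kernel. By density there is $d'\in E$ with

$$\|d'-d\|<4\varepsilon t,\qquad \nu^\intercal(d'-d)>3\varepsilon t .$$

From (2.2) we obtain

$$\|\alpha_{d'}(s)-\alpha_d(s)\|\le6\varepsilon s^2\quad(t\le s\le t_0),\qquad \nu^\intercal(\alpha_{d'}(t)-\alpha_d(t))>\varepsilon t^2. \tag{2.3}$$

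On $[t,t_0]$ both arcs lie in the component of $y$. So $r(s)=\ell(\alpha_d(s),\alpha_{d'}(s))/s^2$ is continuous, and $r(t_0)<2\varepsilon$. By Lemma 2.1 and (2.3), $r(s)<a$ implies $r(s)\le12\varepsilon$. Hence $r$ takes no value in $(12\varepsilon,a)$, and therefore $r(t)\le12\varepsilon$. The second inequality of Lemma 2.1 now gives

$$\nu^\intercal(\alpha_{d'}(t)-\alpha_d(t))\le\frac{(12\varepsilon t^2)^2}{2at^2}=0.72\,\varepsilon t^2,$$

which contradicts (2.3). $\square$

In the next proof, Step 1 uses a touching ball, a device familiar from Bony [6]. Step 3 follows the usual passage from a reduced system to an error bound; compare [2, 5].

**Proof of Theorem 2.1.** Let $J_-$ be the set of $j\in A(x^*)$ for which $\nabla g_j(x^*)$ is orthogonal to $L(x^*)$, and let $J_+=A(x^*)\setminus J_-$. Put

$$c=(h,g_{J_-}),\qquad Z=c^{-1}(0),\qquad T=\ker Dc(x^*),\qquad k=\dim T.$$

Adding one direction for each $j\in J_+$, we find $e\in L(x^*)$ with $\nabla g_j(x^*)^\intercal e<0$ for all $j\in J_+$. If $k\ge1$, we may take $\|e\|=1$. The cone $L(x^*)\subset T$ contains a neighbourhood of $e$ in $T$, so $k=\dim L(x^*)$. Also,

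$$Dh(x^*)v=0\ \text{ and }\ \nabla g_j(x^*)^\intercal v\le0\ \ (j\in J_-)\quad\Longrightarrow\quad v\in T, \tag{2.4}$$

because $e+\tau v\in L(x^*)$ for small $\tau>0$.

Let $c_B$ be a maximal subfamily of $c$ with independent gradients at $x^*$. Shrink $V$ so that these gradients stay independent and the inactive constraints stay negative on $V$. Then $N=\{x\in V:c_B(x)=0\}$ is a manifold of dimension $k$. Put

$$G=\{x\in V:g_j(x)<0,\ j\in J_+\},\qquad \Omega'=\{x:c_B(x)=0,\ g_j(x)\le0,\ j\in J_+\}.$$

Every $x\in Z\cap G$ is feasible with $A(x)=J_-$. At such a point $\kappa(x)=\kappa_c(x)$, and $C_0(x)=\ker Dc(x)$ has dimension at most $k$.

*Step 1: every $x\in Z\cap G$ is regular.* We use induction on $l=\dim\ker Dc(x)$. A maximal independent subfamily of $c$ at $x$ defines locally a manifold $M\supset Z$ of dimension $l$. If $l=0$, we are done.

Let $l\ge1$, and work in a small closed ball around $x$ contained in $G$. For $y\in Z$ in this ball, $\ker Dc(y)\subset T_yM$. The set $S$ of those $y$ for which equality holds is closed. It suffices to show that $S$ is a neighbourhood of $x$ in $M$.

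Otherwise, take $y\in M\setminus S$ very close to $x$, and let $z$ be a point of $S$ nearest to $y$. The open ball $B(y,\|y-z\|)$ misses $S$. By induction, all points of $Z$ in this ball are regular, with kernel dimension less than $l$.

A sufficiently short chord of $M$ is not normal to $M$, so some unit $e'\in T_zM$ satisfies $(y-z)^\intercal e'>0$. The ball then contains a cone with vertex $z$ and axis $e'$, which may be taken arbitrarily short. By *McCormick SOCQ* at $z$, Lemma 2.2 applies with the subspace $T_zM=\ker Dc(z)$. Its conclusions contradict both (a) and (b).

*Step 2: $c=0$ on $\Omega'$ near $x^*$.* This is clear if $k=0$, so let $k\ge1$. Parametrize $N$ near $x^*$ by a map $\theta$ defined near $0\in T$, with $\theta(0)=x^*$ and $D\theta(0)$ the inclusion.

Near $0$, the functions $g_j\circ\theta$, $j\in J_+$, decrease strictly in the direction $e$. For a small $\tau>0$ they are negative on a ball around $\tau e$. If $v$ is small and $\theta(v)\in\Omega'$, they are negative on the segment $v+se$, $0<s\le\tau$, which ends in that ball. Hence one component $W$ of $N\cap G$ contains all points of $N\cap G$ near $x^*$, and its closure contains $\Omega'$ near $x^*$.

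The set $\{x\in Z\cap W:\dim\ker Dc(x)=k\}$ is closed in $W$, and it is open in $W$ by Step 1. Suppose that it is empty. Take a thin, short cone $O\subset G$ with vertex $x^*$ and axis $e$. Every point of $Z\cap O$ is regular with kernel dimension less than $k$. By *REF-McCormick*, each $d\in T$ near $e$ is the velocity of an arc from $x^*$ in $Z$. Lemma 2.2 again contradicts both (a) and (b).

So the set equals $W$, and $c$ vanishes on the closure of $W$. In particular, $\Omega'\subset\Omega$ near $x^*$.

*Step 3: the error bound.* We claim that $\operatorname{dist}(x,\Omega')\le C\operatorname{res}(x)$ near $x^*$. If not, there are $x^i\to x^*$ outside $\Omega'$, with nearest points $y^i\in\Omega'$, such that $\operatorname{res}(x^i)=o(\|x^i-y^i\|)$. Passing to a subsequence, assume that $(x^i-y^i)/\|x^i-y^i\|\to v$ and that $J=\{j\in J_+:g_j(y^i)=0\}$ does not depend on $i$.

The system defining $\Omega'$ satisfies *MFCQ* at $x^*$. So the projection problems have bounded multipliers, and in the limit

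$$v=Dc_B(x^*)^\intercal\lambda+\sum_{j\in J}\mu_j\nabla g_j(x^*),\qquad \mu\ge0.$$

By Step 2, $h$ and all $g_j$ with $j\in J_-\cup J$ vanish at $y^i$. The mean value theorem gives $Dh(x^*)v=0$ and $\nabla g_j(x^*)^\intercal v\le0$ for these $j$. By (2.4), $v\in T$. Therefore

$$1=\|v\|^2=\sum_{j\in J}\mu_j\nabla g_j(x^*)^\intercal v\le0.$$

This contradiction proves the claim. It follows that $\Omega=\Omega'$ near $x^*$ and that (1.2) holds.

Finally, by *MFCQ*, if $x^*$ is a limit of local minimizers, then it is a *KKT* point for the system defining $\Omega'$. The linearized cone of this system is $L(x^*)$. By Farkas' lemma, $x^*$ is a *KKT* point of (1.1). $\square$

## 3 THE SHARPNESS OF THE LOWER BOUNDS

A *description* of $\Omega$ at $x^*$ is a finite system of equalities and inequalities whose feasible set agrees with $\Omega$ near $x^*$.

**Lemma 3.3.** *Let $x^*\in\Omega$ be a boundary point whose tangent cone is $\mathbb R^n$. In every $C^1$ description at $x^*$, all active gradients vanish at $x^*$ and (1.2) fails.*

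**Proof.** Write each equality as two inequalities. An active constraint $g$ satisfies $\nabla g(x^*)^\intercal d\le0$ for all $d$, so $\nabla g(x^*)=0$. Let $x\to x^*$ outside $\Omega$, with nearest feasible point $y$. Then $g(x)\le g(x)-g(y)=o(\|x-y\|)$. Hence $\operatorname{res}(x)=o(\operatorname{dist}(x,\Omega))$. $\square$

**Theorem 3.2.** *Let $n\ge3$, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(r)\to\infty$ as $r\to0$. There is $h\in C^\infty(\mathbb R^n)$ such that $\Omega=\{h=0\}$ contains $0$ and has the following properties.*

*(i) The gradient of $h$ is nonzero on $\Omega\setminus\{0\}$, and REF-McCormick holds at every feasible point, with $C^2$ arcs.*

*(ii) $\kappa(x)\le\omega(\|x\|)\|x\|^{-2}$ for all nonzero $x\in\Omega$ near $0$.*

*(iii) No $C^1$ description of $\Omega$ satisfies (1.2) at $0$. No $C^\infty$ description satisfies $\operatorname{dist}(x,\Omega)\le C\operatorname{res}(x)^\beta$ near $0$ for any $\beta>0$.*

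*(iv) For every $f\in C^2$, the origin is a limit of local minimizers of $f$ on $\Omega$. It is a KKT point of a $C^1$ description only if $\nabla f(0)=0$.*

*(v) For every $f\in C^2$, every bounded sequence $\lambda_i$ and every $\rho_i\to\infty$, the augmented Lagrangians $f+\lambda_ih+\frac{\rho_i}2h^2$ have, for large $i$, unconstrained local minimizers $x^i\to0$.*

The set consists of thin tubes pointing at the origin, each of which splits into $2^{n-1}$ thinner ones, as in the classical Cantor tree surface. An arc slides around one tube until it can pass to the branch containing its target direction. Small spheres are added to obtain (iv) and (v).

**Proof.** Below, $C$ denotes constants independent of the index $k$.

*Step 1: one branching.* Choose a smooth $\psi:[0,\infty)\to\mathbb R$ that equals $-1$ near $0$, equals $1$ on $[7/16,\infty)$, and has a single, simple zero at $3/8$. Put $q=2n$. On each unit cube of the integer grid in $\mathbb R^{n-1}$, with centre $o$, define

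$$\phi(y)=\psi(\|y-o\|_q).$$

This function is smooth and periodic. It equals $1$ whenever some coordinate of $y$ is within $1/16$ of an integer. Its zero set in each cube is an $\ell_q$-sphere of radius $3/8$, which is connected because $n\ge3$.

In the same cube, $\phi(2y)$ vanishes on $2^{n-1}$ spheres of radius $3/16$. Their centres $o'$ satisfy

$$\|o'-o\|_q=\tfrac14(n-1)^{1/q}\in[\tfrac14,\tfrac12).$$

On the line through $o$ and $o'$, the small sphere has one point inside the large sphere and one outside. By connectedness the two spheres meet.

At a common point $y$, their normals are linearly independent. Otherwise, since $q-1$ is odd, $y-o$ and $y-o'$ would be parallel. This would give $\|o'-o\|_q=3/8\pm3/16$, which is excluded.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Set

$$U(\sigma,y)=\chi(\sigma)\phi(y)+(1-\chi(\sigma))\phi(2y).$$

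Then $\nabla U\ne0$ on $\{U=0\}$. This is clear for $\sigma\notin(0,1)$. For $\sigma\in(0,1)$, the equations $U=\partial_\sigma U=0$ force $\phi(y)=\phi(2y)=0$, and the independence of the normals gives $\nabla_yU\ne0$. By periodicity and compactness, each derivative of $U$ is bounded, and $\|\nabla U\|$ is bounded away from zero on $\{U=0\}$.

*Step 2: the scales.* Let $m_k=\inf\{\omega(r):0<r\le\sqrt n(3/4)^k\}$. This sequence is nondecreasing and tends to infinity. Put $b_3=1$ and, for $k\ge3$,

$$b_{k+1}=\max\{b_k,\min\{\tfrac32b_k,\sqrt{m_{k+1}}\}\},\qquad s_k=2^{-k}b_k,\qquad \tau_k=2^{-k}s_k .$$

Then $b_k\to\infty$, $b_k\le\max\{1,\sqrt{m_k}\}$ and $s_k\le(3/4)^k$. Moreover,

$$\tfrac12s_k\le s_{k+1}\le\tfrac34s_k,\qquad s_{k+1}+\tau_k\le\tfrac78s_k,\qquad s_k^4\le\tau_k=s_k^2/b_k. \tag{3.1}$$

*Step 3: the equation.* Cover $\mathbb R^n\setminus\{0\}$ by the $2n$ sectors $\{\pm x_i=\|x\|_\infty\}$. In each sector put $s=\|x\|_\infty$, and let $w\in[-1,1]^{n-1}$ consist of the other coordinates divided by $s$. Define

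$$u(x)=U(\Psi_k(x)),\qquad \Psi_k(x)=\Big(\frac{s-s_{k+1}}{\tau_k},\,2^kw\Big)\qquad(s_{k+1}\le s\le s_k),$$

and use the formula with $k=3$ also for $s>s_3$.

By (3.1), $u=\phi(2^kw)$ for $\frac78s_k\le s\le s_k$, so consecutive formulas join smoothly. Near the common boundaries of the sectors, $u=1$. Hence $u$ is smooth on $\mathbb R^n\setminus\{0\}$.

In the sector $s=x_1$, and similarly in the others,

$$\tau_kD\Psi_k=\begin{pmatrix}1&0\\-(s_k/s)w&(s_k/s)I\end{pmatrix}.$$

This matrix is invertible, so $\nabla u\ne0$ on $\{u=0\}$. On the shell $s_{k+1}\le s\le s_k$, the matrix and its inverse are uniformly bounded, and $D^j\Psi_k=O(2^ks_k^{-j})$ for $j\ge1$. Thus, on this shell,

$$\|D^ju\|\le C_j\tau_k^{-j}\quad(j\ge0),\qquad \|\nabla u\|\ge(C\tau_k)^{-1}\ \text{ where } u=0. \tag{3.2}$$

For $k\ge4$, let $B_k$ be the closed ball with centre $z^k=(s_k,0,\dots,0)$ and radius $\tau_k/32$. These balls are disjoint. On $B_k$ we have $\frac78s_k\le s\le s_{k-1}$ and $\|2^kw\|_\infty\le1/16$, so $u=1$ there. Redefine

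$$u(x)=\psi(16\|x-z^k\|/\tau_k),\qquad x\in B_k.$$

This adds one sphere to the zero set inside each $B_k$ and removes no zeros. It preserves smoothness and (3.2), since consecutive $\tau_k$ are comparable.

Finally, put $h(x)=\exp(-1/\|x\|^2)\,u(x)$ and $h(0)=0$. By (3.1) and (3.2), each derivative of $u$ grows at most polynomially in $1/\|x\|$. So $h$ is $C^\infty$, and all its derivatives vanish at $0$.

*Step 4: proof of (i).* On $\Omega\setminus\{0\}$ we have $\nabla h\ne0$, and the implicit function theorem provides the arcs. At the origin, $L(0)=\mathbb R^n$. All sectors are treated alike, so after scaling we may take $d=(1,\bar w)$ with $\bar w\in[-1,1]^{n-1}$.

Choose nested closed dyadic cubes $Q_k\subset[-1,1]^{n-1}$ of side $2^{-k}$ containing $\bar w$. Let $\Gamma_k$ be the zero set of $\phi(2^k\,\cdot)$ in $Q_k$. By Step 1 we can choose $a_k\in\Gamma_{k-1}\cap\Gamma_k$.

Each $\Gamma_k$ is a copy, scaled by $2^{-k}$, of one compact connected smooth manifold. So a shortest path $\gamma_k:[0,1]\to\Gamma_k$ of constant speed from $a_{k+1}$ to $a_k$ satisfies $\|\gamma_k'\|+\|\gamma_k''\|\le C2^{-k}$. For $k\ge4$ define

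$$w(s)=\gamma_k\big(\chi(8s/s_k-7)\big),\qquad \alpha(s)=(s,sw(s))\qquad(s_{k+1}\le s\le s_k).$$

The pieces join smoothly. For $s\le\frac78s_k$ we have $w(s)=a_{k+1}$, where both $\phi(2^kw)$ and $\phi(2^{k+1}w)$ vanish. For $s\ge\frac78s_k$ we have $u(\alpha(s))=\phi(2^kw(s))=0$. Thus $\alpha$ is feasible. On the $k$-th piece,

$$\|w(s)-\bar w\|\le C2^{-k},\qquad \|w'(s)\|+s\|w''(s)\|\le C/b_k. \tag{3.3}$$

As $s\to0$, it follows that $\alpha'=(1,w+sw')\to d$ and $\alpha''=(0,2w'+sw'')\to0$. With $\alpha(0)=0$, this is a $C^2$ arc with velocity $d$.

*Step 5: proof of (ii).* At a nonzero feasible point, the exponential factor cancels in (2.1). Hence $\kappa(x)\le\|D^2u(x)\|/\|\nabla u(x)\|$. On the $k$-th shell, (3.1) and (3.2) give

$$\|x\|^2\kappa(x)\le Cs_k^2/\tau_k=Cb_k. \tag{3.4}$$

For large $k$ we have $Cb_k\le C\sqrt{m_k}\le m_k\le\omega(\|x\|)$.

*Step 6: proof of (iii).* The set $\Omega$ has empty interior, and its tangent cone at $0$ is $\mathbb R^n$. The first assertion follows from Lemma 3.3.

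Now take a $C^\infty$ description, written with inequalities only. Each constraint active at $0$ either has zero Taylor series or has a lowest nonzero homogeneous Taylor term $P_j$. The arcs of Step 4 show that $P_j\le0$ on $\mathbb R^n$. Choose $d\ne0$ with $P_j(d)<0$ for all such $j$, and as before take $d=(1,\bar w)$.

Let $o_k$ be the centre of $Q_k$, and put $y^k=(s_k,s_ko_k)$. Since $y^k/s_k\to d$, only constraints with zero Taylor series can be violated at $y^k$ for large $k$. So $\operatorname{res}(y^k)=O(s_k^j)$ for every $j$. On the other hand $u(y^k)=-1$, so (3.2) gives $\operatorname{dist}(y^k,\Omega)\ge\tau_k/C\ge s_k^4/C$. No exponent $\beta>0$ is compatible with both estimates.

*Step 7: proof of (iv) and (v).* The sphere $\Omega\cap B_k$ is compact and relatively open in $\Omega$. A minimizer of $f$ on it is therefore a local minimizer on $\Omega$, and these points tend to $0$. The assertion on *KKT* points follows from Lemma 3.3.

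For fixed $k$, the function $h$ vanishes somewhere inside $B_k$ and nowhere on its boundary. So, for all large $i$, the $i$-th augmented Lagrangian attains its minimum over $B_k$ in the interior. Letting $k=k(i)$ tend to infinity slowly enough proves (v). $\square$

The points in (v) satisfy the first- and second-order conditions of the subproblems exactly. When $\nabla f(0)\ne0$, their limit is feasible but is not a *KKT* point. This contrasts with the convergence result obtained in [3] under a rank condition.

## 4 RELATIONS

Under *rCRCQ*, with ranks constant on a full neighbourhood as in [10], the hypotheses of Theorem 2.1 hold. Indeed, *rCRCQ* persists at nearby feasible points and implies *REF-McCormick* there [7]. The system in (2.1) is then equivalent to a subsystem whose gradients are independent at $x^*$, so $\kappa$ is bounded near $x^*$. For equality constraints we also obtain a converse, from arcs back to rank.

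**Definition 4.2.** *(Ref. [2], case $p=0$.) C-CRSC holds at $x^*\in\Omega$ if there is a subfamily $h_I$ such that $Dh_I$ has constant rank near $x^*$ and $Dh$ has constant rank on $\{h_I=0\}$ near $x^*$.*

**Theorem 4.3.** *Let $p=0$. Then C-CRSC holds at $x^*$ if and only if REF-McCormick holds at all feasible points near $x^*$ and $\kappa$ is bounded near $x^*$. If $\dim\ker Dh(x^*)\le2$, the condition on $\kappa$ can be omitted.*

**Proof.** Under *C-CRSC*, the restriction of $h$ to the manifold $\{h_I=0\}$ has constant rank, equal to $\operatorname{rank}Dh-\operatorname{rank}Dh_I$, as observed in [3, Lemma 2.3]. So $\Omega$ is locally a $C^2$ manifold with tangent spaces $\ker Dh$. The arcs exist, and $\kappa$ is the norm of the second fundamental form, which is locally bounded.

Conversely, the proof of Theorem 2.1 gives $\Omega=\{h_B=0\}$ near $x^*$, where $h_B$ has independent gradients. All $\nabla h_i$ are normal to this manifold, so $Dh$ has rank $|B|$ on it. Take $I=B$. $\square$

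The following examples show that the hypotheses on the arcs in Theorem 2.1 are needed.

**Counterexample 1.** Arcs at $x^*$ alone are not enough.

In $\mathbb R^2$, let $h(x)=\max\{0,x_1^4-x_2^2\}^3$, so that $\Omega=\{|x_2|\ge x_1^2\}$ and $\kappa=0$ on $\Omega$. At the origin, use the arc $td$ if $d_2\ne0$ and the arc $(td_1,t^2d_1^2)$ if $d_2=0$. Thus *REF-McCormick* holds at $0$, together with (a) and (b). The error bound fails by Lemma 3.3.

**Counterexample 2.** Tangent sequences cannot replace arcs.

In $\mathbb R$, let $h(x)=\exp(-1/x^2)\sin(1/x)$ and $h(0)=0$. The nonzero roots are simple and the tangent cone at $0$ is $\mathbb R$. So Abadie's condition holds at every feasible point, and $\kappa=0$. The error bound fails at $0$ by Lemma 3.3.

**Counterexample 3.** In case (b), arcs with Lipschitz derivative cannot replace twice differentiable arcs.

Repeat the construction of Theorem 3.2 with $b_k=1$ for all $k$. By (3.4), condition (b) holds. By (3.3), the curves from the origin have the prescribed velocities and Lipschitz derivatives. At all other feasible points there are smooth arcs. The error bound fails at $0$ by Lemma 3.3.

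Finally, the function in Theorem 3.2 cannot be analytic. Suppose that the constraints are analytic and that *REF-McCormick* holds at $x^*$, and use the notation of the proof of Theorem 2.1. If a component of $c\circ\theta$ were not identically zero near $0$, the arcs would force its lowest homogeneous term to vanish on a neighbourhood of $e$ in $T$, which is impossible. So $c=0$ on $N$ near $x^*$, and Step 3 of that proof gives the error bound.

## 5 FINAL REMARKS

When *REF-McCormick* holds at all feasible points near $x^*$, it implies the local error bound if $\dim L(x^*)\le2$. In any dimension, it does so if the curvature is $O(\|x-z\|^{-2})$ around every nearby feasible point $z$. In each dimension $n\ge3$, allowing any additional factor that tends to infinity admits a $C^\infty$ counterexample.

In that example the second-order theorem of [7] applies at every local minimizer, yet no $C^1$ description has an error bound at the origin, and the set of *KKT* points is not closed when $\nabla f(0)\ne0$. Thus the arcs suffice for optimality conditions, but these stability properties of constant rank require a further hypothesis.
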